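\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Non-Convex Games: The Perturbed Leader Needs Fresh Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether Follow the Perturbed Leader (FTPL) has to resample its perturbation when it plays against itself in a non-convex non-concave game. With resampling, the duality gap after $T$ rounds is $O(T^{-1/2})$. We construct a single Lipschitz game on the square in which, without resampling, the gap is $\Omega(1/\log^4T)$ for every $T$ and almost every perturbation. We prove a similar bound for optimistic FTPL, and show that a polynomial rate returns as soon as one of the two players resamples.
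\end{abstract}

\section{Introduction}
In this work, we study the computation of mixed equilibria of Lipschitz zero-sum games with the help of an offline optimization oracle. \citet{agh} showed that FTPL with a random linear perturbation has vanishing regret on non-convex losses, and \citet{sn} improved its rate to $O(T^{-1/2})$. Two copies of FTPL playing each other therefore solve non-convex non-concave saddle point problems at this rate. This application, with examples such as adversarial training and GANs, motivates both works.

Both works analyze an algorithm that draws one perturbation and keeps it forever. This is enough when the losses are fixed in advance. A generic reduction then handles adaptive opponents by drawing a new perturbation in every round. The reduction guards against an opponent who infers the perturbation from past moves and exploits it. In self-play there seems to be no such opponent. The game is fixed before the noise is drawn, and the other player just follows its own perturbed leader. One might expect that a large random perturbation, drawn once, keeps both players away from the near-ties that make following the leader unstable. So is resampling needed in self-play, or is it an artifact of the analysis?

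We show that it is needed, already in one dimension, and that omitting it costs exponentially many rounds. The reason is that a fixed game can make the players measure and cancel each other's perturbations. Two auxiliary moves per player suffice for this, whatever the size of the perturbations. The game then leads the players along a slow deterministic trajectory.

\section{Problem Setup and Main Results}
Let $\mathcal X,\mathcal Y\subseteq[-1,1]^d$ be compact, and consider $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}M(x,y)$. We call $M$ a \emph{Lipschitz game} if it is $1$-Lipschitz in each argument with respect to the $\ell_1$ norm. It is a game \emph{on the square} if $\mathcal X=\mathcal Y=[-1,1]$. The duality gap of mixed strategies $\mu,\nu$ is
\[
\Gap(\mu,\nu)=\max_{y}\E_{x\sim\mu}M(x,y)-\min_x\E_{y\sim\nu}M(x,y).
\]
We write $\Gap_T$ for the gap of the empirical distributions of the first $T$ moves. It equals the sum of the two players' average regrets.

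\paragraph{FTPL in self-play.} Algorithm~\ref{alg} describes the dynamics. The optimization oracle is exact and breaks ties by a fixed measurable rule. A player \emph{resamples} if the coordinates of its perturbation are drawn independently in each round from $\mathrm{Exp}(\eta)$, the exponential distribution with mean $1/\eta$. A player is \emph{frozen} if its perturbation is the same in all rounds.

\begin{algorithm}[h]
\caption{FTPL in self-play}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} game $M$, perturbations $\sigma_t,\xi_t\in\mathbb R^d$
\For{$t=1,2,\dots$}
\State $x_t\in\argmin_{x\in\mathcal X}\ \sum_{s<t}M(x,y_s)-\iprod{\sigma_t}{x}$
\State $y_t\in\argmax_{y\in\mathcal Y}\ \sum_{s<t}M(x_s,y)+\iprod{\xi_t}{y}$
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Optimistic FTPL (OFTPL).} The optimistic algorithm of \citet{sn} adds a guess of the next loss to the objective. We take the usual guess, the most recent loss. Thus, for $t\ge2$, the term $s=t-1$ is counted twice in both sums.

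\subsection{Main Results}
Throughout, $c$ denotes a positive absolute constant. Our main result is that one game defeats almost all frozen perturbations at all horizons.

\begin{theorem}[Frozen FTPL]\label{thm:ftpl}
There is a Lipschitz game on the square with the following property. For all irrational $\sigma,\xi$, FTPL with $\sigma_t=\sigma$ and $\xi_t=\xi$ never meets a tie, and
\[
\Gap_T\ge\frac{c}{\log^4T}\qquad\text{for every }T\ge2.
\]
The same bound holds for $\Gap(\mu,\nu)$ whenever $\mu$ and $\nu$ are supported on $\{x_1,\dots,x_T\}$ and $\{y_1,\dots,y_T\}$ respectively.
\end{theorem}

\begin{theorem}[Frozen OFTPL]\label{thm:oftpl}
There is a Lipschitz game on the square in which the conclusions of Theorem~\ref{thm:ftpl} hold for OFTPL, for all irrational $\sigma,\xi$ with $|\sigma|,|\xi|>1$.
\end{theorem}

\noindent So frozen FTPL needs $\exp(\Omega(\varepsilon^{-1/4}))$ rounds to reach gap $\varepsilon$, while $O(\varepsilon^{-2})$ rounds suffice with resampling. Theorem~\ref{thm:ftpl} applies with probability one to every noise distribution with atomless marginals, even one tuned to the game and the horizon. Reweighting the iterates, or keeping the best one, does not help. Both theorems extend to $[-1,1]^d$ by ignoring all coordinates but the first.

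We next ask how much resampling is enough. It turns out that only one player has to do it. The other may use no noise at all.

\begin{theorem}[One resampling player]\label{thm:one}
Let $M$ be a Lipschitz game in any dimension $d$, and let $T\ge2$. If the first player is frozen at any $\sigma\in\mathbb R^d$ and the second resamples with $\eta=d^{-1/2}T^{-3/4}$, then FTPL satisfies
\[
\E[\Gap_T]\le O\big(d^{3/2}T^{-1/4}\sqrt{\log T}\big)+2\|\sigma\|_1/T.
\]
\end{theorem}

\begin{theorem}[Occasional resampling]\label{thm:epochs}
Let $T=RB$ with $R\ge2$. Suppose both players run FTPL and draw new $\mathrm{Exp}(\eta)$ perturbations only at the start of each of $R$ epochs of length $B$. For $\eta=1/(B\sqrt R)$, every Lipschitz game on the square has $\E[\Gap_T]\le36/\sqrt R$. For every $\eta\in[1/T,1]$, some Lipschitz game on the square has $\E[\Gap_T]\ge c/(R\log T)^4$.
\end{theorem}

\noindent In this scheme, then, $\varepsilon^{-\Theta(1)}$ draws are necessary and sufficient to guarantee expected gap $\varepsilon$ within polynomially many rounds.

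\section{Background}
In this section we review the two lines of work that meet in our question.

\paragraph{Perturbed Leaders.} FTPL is due to \citet{hannan} and \citet{kv}. The passage from one perturbation to fresh perturbations appears in \citet{hp} and \citet[Lemma 4.1]{cbl}. The guarantees for non-convex games of \citet{agh} and \citet{sn,sn2} all use fresh perturbations for both players. \citet{sn} also show that every deterministic learner can be forced to have constant average regret. Their adversary is tailored to the learner, so for frozen FTPL it would depend on $\sigma$. In Theorem~\ref{thm:ftpl} the game does not depend on the perturbations, and the opponent is FTPL itself. We know of no earlier lower bound in this setting.

\paragraph{Fictitious Play.} Frozen FTPL is fictitious play \citep{brown} started from linear initial scores. Fictitious play converges in zero-sum matrix games \citep{robinson} and in continuous zero-sum games \citep{danskin}. Karlin's conjectured rate of $O(T^{-1/2})$ was refuted by \citet{dp} under adversarial tie-breaking, and by \citet{wang} with a matrix game that has gap $\Omega(T^{-1/3})$ and no ties after the first step. Recently \citet{alw} gave, for each $k\ge2$, a recursively built matrix game with gap $\Theta(T^{-1/k})$. These results follow one exactly timed trajectory from a prescribed start. They do not cover random initial scores, which in FTPL are of order $\sqrt T$. Theorem~\ref{thm:ftpl} holds for almost every linear initial score, and its rate is slower than every polynomial.

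A rate polynomial in $1/\log T$ is also the worst possible. The following is a quantitative form of the argument of Robinson and Danskin (see Appendix~\ref{app:rob}).

\begin{proposition}\label{prop:rob}
In every Lipschitz game on the square, frozen FTPL satisfies
\[
\Gap_T\le O(\log\log T/\log T)+2(|\sigma|+|\xi|)/T.
\]
\end{proposition}

\section{Frozen FTPL}\label{sec:ftpl}
In this section we prove Theorem~\ref{thm:ftpl}. The first ingredient is a small symmetric game in which noiseless fictitious play takes exponentially long to find a move that beats all the others. We call its moves \emph{letters}. A letter $i$ \emph{leads} a vector $z$ if $z(i)\ge z(j)+1$ for all $j\ne i$. Let $\e_i$ denote a standard basis vector, and fix $C=10^5$.

\begin{lemma}[Slow program]\label{lem:prog}
For each integer $\ell\ge1$ there are a skew-symmetric matrix $A$ on at most $C\ell$ letters, with $|A_{ij}|\le C\ell^2$, and a sequence of letters $i_1=o,i_2,\dots,i_{m+1}=\omega$, with $m\ge2^\ell$ and $\omega$ occurring only at the end, such that
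\begin{enumerate}
\item[(a)] $i_{t+1}$ leads $z_t=\sum_{s\le t}A\e_{i_s}$ for $1\le t\le m$;
\item[(b)] $A_{\omega j}\ge1$ for every $j\ne\omega$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:prog}. Restarting a subgame by means of extra moves, and loading initial scores with a dummy move, are ideas of \citet{wang}, and \citet{alw} build slow games recursively. We use our own recursion because we need property (b) and explicit bounds on the entries and margins.

We first sketch the rest of the proof. Place the letters on a short segment. Along it, each player's score has an unknown slope, given by that player's perturbation. An auxiliary move of the opponent can raise this slope by a small amount per round. The player then enters the segment just when the slope changes sign, and at that moment its perturbation has almost been cancelled. The difficulty is that both players must enter \emph{in the same round}, although their perturbations are unrelated. Lemma~\ref{lem:sync} arranges this. Chaining longer and longer programs gives one game for all horizons.

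\paragraph{The game.} We take $M(x,y)=-P(1-|x|,1-|y|)$ for a function $P$ on $[0,1]^2$. Each player gives its move the sign of its perturbation, so we may assume $\sigma,\xi>0$. In the coordinates $u=1-|x|$ and $v=1-|y|$, the moves $u_{t+1},v_{t+1}$ maximize the \emph{scores}
\[
U_t(u)=\sum_{s\le t}P(u,v_s)-\sigma u,\qquad V_t(v)=-\sum_{s\le t}P(u_s,v)-\xi v.
\]
For $k\ge1$ let
\[
\ell_k=2^k,\quad w_k=\frac1{5\ell_k},\quad \kappa_k=\frac1{4C^2\ell_k^3},\quad \epsilon_k=\kappa_kw_k,\quad a_k=1-10w_k,\quad b_k=1-6w_k.
\]
Note that $a_1=0$ and $\epsilon_{k+1}=\epsilon_k/16$. Let $A^{(k)}$ be the matrix of Lemma~\ref{lem:prog} for $\ell=\ell_k$. Identify its letters with a set $G_k$ of equally spaced points of $[b_k+w_k,b_k+2w_k]$, with $\omega$ at the left endpoint and $o$ at the right endpoint. The position of $\omega$ is then $\omega_k=a_{k+1}$. For $g\in G_k$ let $\theta_g=(g-b_k)/w_k\in[1,2]$.

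The points of \emph{stage $k$} are $S_k=\{a_k,b_k\}\cup(G_k\setminus\{\omega_k\})$. The point $1$ has stage $\infty$. Let $S$ be the set of all these points. The stages are disjoint, and $a_k$ is the leftmost point of stage at least $k$. The $k$th payoff table, with $g,g'\in G_k$, is
\[
\begin{array}{c|ccc}
P/\epsilon_k& a_k&b_k&g'\\\hline
a_k&-4&-4&\theta_{g'}-4\\
b_k&4&0&-\theta_{g'}\\
g&4&2\theta_g&2A^{(k)}_{gg'}
\end{array}
\]
Set $P(1,1)=0$. For any other $(u,v)\in S^2$, let $k$ be the smaller of the two stages, replace a coordinate of larger stage by $\omega_k$, and read $P(u,v)$ from the $k$th table. By the table and Lemma~\ref{lem:prog}(b), later stages beat earlier ones:
\begin{equation}\label{eq:dom}
P(u',u)\ge\epsilon_k\quad\text{and}\quad P(u,u')\le-\epsilon_k\qquad\text{if $u\in S_k$ and $u'$ has stage greater than $k$.}
\end{equation}
Extend $P$ to $[0,1]^2$ by linear interpolation in each variable between consecutive points of $S$. The scores are linear between these points, so a unique maximizer over $S$ is the unique maximizer over $[0,1]$.

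To check the Lipschitz condition, take $u,u',v\in S$ with $u\ne u'$, and let $k$ be the smaller stage of $u,u'$. Then $|u-u'|\ge w_k/(C\ell_k)$. If $v$ has stage less than $k$, then $P(u,v)=P(u',v)$. Otherwise both values are at most $\sup_{j\ge k}2C\ell_j^2\epsilon_j=w_k/(2C\ell_k)$ in absolute value. The second argument is treated in the same way, and interpolation preserves the bounds. So $M$ is a Lipschitz game.

\paragraph{The dynamics.} Call time $t$ \emph{$k$-clean} if the following holds for $U_t,\sigma$, and likewise for $V_t,\xi$: the function $U_t(u)+\sigma u$ is constant on the points of stage at least $k$, and every point of smaller stage has a score strictly below that of $a_k$. Time $0$ is $1$-clean.

\begin{lemma}[Isolation]\label{lem:iso}
Suppose $t_0$ is $k$-clean and all moves in rounds $t_0+1,\dots,t$ lie in $S_k$. Then the maximizers of $U_t$ and $V_t$ over $S$ lie in $\{a_k,b_k\}\cup G_k$. If $\omega_k$ is the unique maximizer of both, then $t$ is $(k+1)$-clean.
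\end{lemma}
\begin{proof}
Consider either player. By \eqref{eq:dom}, each of these rounds lowers the score of a point of smaller stage by at least $16\epsilon_k$. It lowers the score of $a_k$ by at most $4\epsilon_k$. So the points of smaller stage stay strictly behind $a_k$. Each round also adds the same amount to all points of stage greater than $k$. On those points the score thus keeps its slope $-\sigma$ or $-\xi$, and is largest only at $\omega_k=a_{k+1}$. Both claims follow.
\end{proof}

\begin{lemma}[Synchronization]\label{lem:sync}
Let $\bar\sigma=\sigma/(2\kappa_k)$, $\bar\xi=\xi/\kappa_k$, $\alpha=\lceil\bar\sigma\rceil$ and $\beta=\lceil\bar\xi\rceil$. After a $k$-clean time the players play, without ties, $(a_k,a_k)$ for $\alpha$ rounds, then $(b_k,a_k)$ for $\beta$ rounds, then $(b_k,b_k)$ for $\alpha$ rounds. At the end $b_k$ is strictly ahead of $a_k$ for both players, and for all $g\in G_k$,
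\begin{equation}\label{eq:res}
U(g)-U(b_k)=2(\alpha-\bar\sigma)\theta_g\epsilon_k,\qquad V(g)-V(b_k)=(\beta-\bar\xi)\theta_g\epsilon_k.
\end{equation}
\end{lemma}
\begin{proof}
Write $a=a_k$ and $b=b_k$, and measure scores in units of $\epsilon_k$. Suppose only $a$ and $b$ have been played since the clean time, $n_a$ and $n_b$ times by the first player and $n'_a$ and $n'_b$ times by the second. The table gives
\begin{equation}\label{eq:diff}
\begin{aligned}
U(b)-U(a)&=8(n'_a-\bar\sigma)+4n'_b,&\qquad U(g)-U(b)&=2\theta_g(n'_b-\bar\sigma),\\
V(b)-V(a)&=4(n_b-\bar\xi),& V(g)-V(b)&=\theta_g(n_b-n_a-\bar\xi).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:iso}, these differences determine the moves. As $\bar\sigma$ and $\bar\xi$ are irrational, none of them vanishes.

All four differences are negative until $n'_a=\alpha$. At that point the first player moves to $b$, and $n_a$ stays equal to $\alpha$. The other three remain negative until $n_b=\beta$, when the second player moves to $b$. After $j$ further rounds of $(b,b)$, the two differences on the left are positive and the two on the right are
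\[
2\theta_g(j-\bar\sigma)\qquad\text{and}\qquad\theta_g\big(j-\alpha+\beta-\bar\xi\big).
\]
Since $\alpha-\bar\sigma$ and $\beta-\bar\xi$ lie in $(0,1)$, both are negative for $j<\alpha$ and both are positive for $j=\alpha$. Setting $j=\alpha$ gives \eqref{eq:res}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ftpl}.} Start from a $k$-clean time and apply Lemma~\ref{lem:sync}. We claim that both players then play $i_1,\dots,i_m$ from the $k$th program. By \eqref{eq:res} both begin with the letter of largest $\theta_g$, which is $i_1=o$. At this moment $\omega_k$ is ahead of $a_k$ and $b_k$. It stays ahead, since each program round raises its score and lowers theirs.

Suppose both have played $i_1,\dots,i_t$, where $1\le t\le m$. By skew-symmetry, their scores on $G_k$, in units of $\epsilon_k$ and up to additive constants, are
\[
2z_t(g)+2(\alpha-\bar\sigma)\theta_g\qquad\text{and}\qquad2z_t(g)+(\beta-\bar\xi)\theta_g.
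\]
The first term favors $i_{t+1}$ by at least $2$, and the second varies by less than $2$ over $G_k$. By Lemma~\ref{lem:iso}, $i_{t+1}$ is the unique maximizer for both players. This proves the claim. For $t=m$ the maximizer is $\omega_k$, so we reach a $(k+1)$-clean time.

By induction, the players pass through the stages together and spend at least $2^{\ell_k}$ rounds in stage $k$. Suppose round $T\ge2$ belongs to stage $k$. Either $k=1$ or $T\ge2^{\ell_{k-1}}$, and in both cases $\ell_k\le2\log_2T$. Applying \eqref{eq:dom} with $u'=1$ gives
\begin{equation}\label{eq:final}
M(x_t,0)\ge\epsilon_k\quad\text{and}\quad M(0,y_t)\le-\epsilon_k\qquad\text{for all }t\le T.
\end{equation}
Hence any $\mu,\nu$ supported on these moves have $\Gap(\mu,\nu)\ge2\epsilon_k=1/(10C^2\ell_k^4)\ge c/\log^4T$.\qed

\section{Frozen OFTPL}
In this section we turn to Theorem~\ref{thm:oftpl}. Optimism changes the timing of the program, so we need a new one. We interleave three copies of the old program, which beat each other in the manner of rock, paper and scissors. The optimistic term then selects the next copy and has no effect on the choice within that copy.

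\begin{lemma}\label{lem:oprog}
Lemma~\ref{lem:prog} remains true if (a) is replaced by the following: $i_{t+1}$ leads $z_t+A\e_{i_t}$ for $1\le t\le m$, and $\omega$ leads $z_m$.
\end{lemma}

The game is built from these matrices exactly as in Section~\ref{sec:ftpl}. Synchronization still works, with ceilings replaced by floors. Appendices~\ref{app:oprog} and~\ref{app:oftpl} contain the proofs.

\section{Partial Resampling}
In this section we prove Theorem~\ref{thm:one}. The proof of Theorem~\ref{thm:epochs} is in Appendix~\ref{app:epochs}. The idea is that a leader always does well on the recent past, and that against a resampling opponent the recent past predicts the next round.

We use two results of \citet{sn}, specialized to an exact oracle and $1$-Lipschitz losses on a subset of $[-1,1]^d$. First, resampled FTPL has expected average regret $O(\eta d^2+d/(\eta T))$, also against adaptive opponents (their Theorem~1 and Appendix~B). Second, for any fixed sequence of losses, its predictions in two consecutive rounds under a common perturbation have expected $\ell_1$ distance at most $250\eta d^2$ (the last display in the proof of their Theorem~1).

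\paragraph{Proof of Theorem~\ref{thm:one}.} Add a constant to $M$ so that $|M|\le4d$, and let $h=\lceil\sqrt T\rceil$. Define $\Phi_t=\min_x\big[\sum_{s\le t}M(x,y_s)-\iprod\sigma x\big]$. Since $x_t$ attains $\Phi_{t-1}$, for $t>h$ we have $\sum_{s=t-h}^{t-1}M(x_t,y_s)\le\Phi_{t-1}-\Phi_{t-h-1}$. Summing over $t$ and using $|\Phi_{t+1}-\Phi_t|\le4d$ gives
\begin{equation}\label{eq:past}
\sum_{t=h+1}^T\frac1h\sum_{s=t-h}^{t-1}M(x_t,y_s)\le\Phi_T-\Phi_0+8dh\le\min_x\sum_{t=1}^TM(x,y_t)+2\|\sigma\|_1+8dh.
\end{equation}
Let $\bar M_t(x)$ be the conditional expectation of $M(x,y_t)$ given the first $t-1$ rounds. These rounds determine $x_t$, so $\E M(x_t,y_t)=\E\bar M_t(x_t)$. Applying the stability bound to the realized losses $-M(x_s,\cdot)$ shows that $\sup_x|\bar M_{s+1}(x)-\bar M_s(x)|\le250\eta d^2$ on every history.

For fixed $x$, the terms $\bar M_s(x)-M(x,y_s)$ are martingale differences bounded by $2d$. They are $2$-Lipschitz in $x$, and $\mathcal X$ has an $\ell_1$ net of radius $2d/h$ with at most $h^d$ points. The Azuma--Hoeffding bound for the expected maximum over this net yields
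\[
\E\sup_x\Big[\bar M_t(x)-\frac1h\sum_{s=t-h}^{t-1}M(x,y_s)\Big]\le250\eta d^2h+2d\sqrt{\frac{2d\log h}h}+\frac{4d}h.
\]
Combine this with \eqref{eq:past}, and bound the loss in each of the first $h$ rounds by $4d$. The expected average regret of the first player is then at most
\[
\frac{2\|\sigma\|_1}T+O\Big(\frac{dh}T+\eta d^2h+d^{3/2}\sqrt{\frac{\log h}h}\Big).
\]
Adding the regret of the second player and substituting $h$ and $\eta$ finishes the proof.\qed

\section{Conclusion}
We showed that a perturbation drawn once, which gives optimal regret on a fixed sequence of non-convex losses, leaves FTPL exponentially slow in self-play. Optimism does not repair this, whereas resampling by one player does.

We have not determined the exact power of $\log T$, the exact power of $R$, or whether one resampling player can attain the rate $T^{-1/2}$. Our games have kinks, and our proof uses the fact that the perturbation is exactly constant. Smooth games, and a single perturbation scaled by $\sqrt t$ in round $t$, remain open.

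\appendix
\section{Proof of Proposition~\ref{prop:rob}}\label{app:rob}
Assume $M(0,0)=0$, so that $|M|\le2$. In this proof let $U_t(x)=\sigma x-\sum_{s\le t}M(x,y_s)$, $V_t(y)=\xi y+\sum_{s\le t}M(x_s,y)$ and $H_t=\max U_t+\max V_t$. Then $T\,\Gap_T\le H_T-H_0+2(|\sigma|+|\xi|)$.

Split each player's interval into $n$ cells of length $2/n$, and let $Q=n^2$. We claim that over a window of $Q^k$ rounds in which at most $k$ of the $2n$ cells are visited, $H$ grows by at most $Q^k(4/n+8k/Q)$. This is vacuous for $k=1$. For larger $k$, let the window start after time $t_0$, and cut it into $Q$ pieces of length $m=Q^{k-1}$. Let $t_1$ be the end of the last piece that visits every cell visited in the window, or $t_1=t_0$ if there is none. The induction hypothesis covers the later pieces.

For each $s\in(t_0,t_1]$, some move $x'$ of the piece ending at $t_1$ has $|x'-x_s|\le2/n$. It maximized the score at most $m$ rounds earlier, so $U_{t_1}(x')\ge\max U_{t_1}-4m$. Hence
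\[
\max U_{t_1}-\max U_{t_0}\le(U_{t_1}-U_{t_0})(x_s)+4m+2(t_1-t_0)/n.
\]
Add the same bound for $V$ and average over $s$. The payoff terms cancel, which leaves $H_{t_1}-H_{t_0}\le8m+4(t_1-t_0)/n$. The claim follows.

With $k=2n$ we get $H_T-H_0\le20T/n+4n^{4n}$. Now take the largest $n$ with $n^{4n+1}\le T$.\qed

\section{Proof of Lemma~\ref{lem:prog}}\label{app:prog}
For $j=0,\dots,\ell$ we construct a skew-symmetric matrix $A$ on $3j+1$ letters, an initial vector $z^0$, and a word $W_j$ of length $L_j$. The word consists of $N_j$ \emph{runs}, or maximal blocks of equal letters, numbered from $0$. Let $\n^t$ count the occurrences of each letter among the first $t$, and let $z^t=z^0+A\n^t$. We maintain three properties.
\begin{enumerate}
\item[(i)] All runs of a letter $i$ have the same length $q_i$. The first letter $f$ has $q_f=1$. The last letter $e$ occurs once, and its row of $A$ is nonnegative.
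\item[(ii)] $z^0(f)=0$, and $z^0(i)\in\{-2,-3\}$ for $i\ne f$.
\item[(iii)] If the letter $i$ in position $t+1$ belongs to run $k$, then $i$ leads $z^t$ and $z^t(i)=k$.
\end{enumerate}

\paragraph{Base Case ($j=0$).} Take one letter $f=e$, with $A=0$, $z^0=0$ and $W_0=f$.

\paragraph{Induction Step.} Drop the index $j$ from $W,L,N$. The recursion below gives $L\ge N=2^{j+2}-3\ge2^j$. Let $\n=\n^L$ and $\Delta=A\n$. By (i) and (iii), $z^L\le N-1$ in every coordinate, so $\Delta\le N+2$. Define
\[
\tau=\Big\lceil\frac{2^j}\ell\Big\rceil,\quad\lambda_i=\frac1{q_i}+2\cdot\mathbf 1[i=e],\quad\rho_i=2\lambda_i+\frac{N+2-\Delta_i}\tau,\quad K=\frac{N+3+\iprod\rho\n}{2\tau}.
\]
The vector $\lambda$ counts runs: $\iprod\lambda{\n^t}\in[k,k+1)$ if position $t+1$ is in run $k$, and $\iprod\lambda\n=N+2$. We have $\rho\ge0$ and $\rho_f\ge2$. Skew-symmetry gives $\iprod\Delta\n=0$, so
\begin{equation}\label{eq:rho}
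\iprod\rho\n=(N+2)(2+L/\tau).
\end{equation}
Since $\tau\le N\le L$, it follows that $K\ge2$. Add three letters with the following rows and initial scores, and complete $A$ by skew-symmetry.
\[
\begin{array}{c|cccc|c}
&\text{old letter }i&p&r&e'&z^0\\\hline
p&\lambda_i&0&-K&0&-2\\
r&-\rho_i&K&0&-1/\tau&-2\\
e'&\lambda_i&0&1/\tau&0&-3
\end{array}
\]
The new word is $W_{j+1}=W\,p^{2\tau}\,r^\tau\,W\,e'$. Thus $N_{j+1}=2N+3$ and $L_{j+1}=2L+3\tau+1$, and (i) and (ii) hold. The scores after each of the first four parts are as follows, where adding a scalar to a vector adds it to every coordinate.
\[
\begin{array}{c|cccc}
\text{after}&\text{old letters}&p&r&e'\\\hline
W&z^L&N&-2-\iprod\rho\n&N-1\\
p^{2\tau}&z^L-2\tau\lambda&N&N+1&N-1\\
r^\tau&z^0+N+2&N-K\tau&N+1&N\\
W&z^L+N+2&2N+2-K\tau&N+1-\iprod\rho\n&2N+2
\end{array}
\]
We check (iii) by looking at the scores just before each letter is played.
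\begin{itemize}
\item In run $k$ of the first copy of $W$, the scores of $p$ and $e'$ are below $k-1$ and that of $r$ is at most $-2$. The old letters behave as before.
\item In run $N$, the letter $p$ has score $N$. The old letters and $e'$ have score at most $N-1$, and $r$ has score at most $N+1-K\le N-1$.
\item In run $N+1$, the letter $r$ has score $N+1$, while $p$ and $e'$ have score at most $N$. An old letter $i$ has score at most $z^0(i)+N+2-\rho_i$. This is at most $N$, by (ii) and $\rho_f\ge2$.
\item In run $N+2+k$, which is run $k$ of the second copy of $W$, the old scores repeat with a shift of $N+2$. The three new letters have score at most $N+1+k$.
\item In run $2N+2$, the letter $e'$ leads with score $2N+2$, by the last row of the table.
\end{itemize}

\paragraph{Size of the entries.} From $L_{j+1}\le2L_j+3\cdot2^j/\ell+4$ we get $L_j\le7\cdot2^j$ for $j\le\ell$. So \eqref{eq:rho} gives $\iprod\rho\n\le36\ell2^j$. Hence $K\tau\le20\ell2^j$ and $K\le20\ell^2$.

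Next, $\Delta\ge-18\ell2^j$ at level $j$, by induction. Indeed, passing to level $j+1$ changes an old coordinate of $\Delta$ by $N+2-\lambda_i\ge0$, and the three new coordinates are at least $-36\ell2^j$. Therefore $\rho_i\le6+4\ell+18\ell^2$, and all entries are at most $28\ell^2$ in absolute value.

\paragraph{The core.} Extend $W_\ell$ to an infinite word $j_1j_2\dots$ by repeating its last letter. That letter keeps the lead, because its column is nonpositive. We call this word, together with its matrix and $z^0$, the \emph{core}. The leading score $h(t)=z^t(j_{t+1})$ is a bounded integer sequence with increments $0$ or $1$. Moreover
\begin{equation}\label{eq:h}
h(t)\ge t/14\qquad\text{for }0\le t<L_\ell.
\end{equation}
Indeed, $W_j$ is a prefix of $W_\ell$, so $L_j\le t<L_{j+1}$ implies $h(t)\ge N_j\ge2^j\ge t/14$.

\paragraph{Entry and exit.} Add letters $o$ and $\omega$. For core letters $i$ set $A_{io}=z^0(i)+3\ge0$ and $A_{\omega i}=1/16$, and set $A_{\omega o}=1/32$. After the word $o\,j_1\dots j_t$, the core scores are $z^t+3$, the score of $o$ is at most $0$, and the score of $\omega$ is $(2t+1)/32$. The last number is at distance at least $1/32$ from the integer $h(t)+3$.

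Stop at the first $t$ for which $(2t+1)/32>h(t)+3$, and append $\omega$. Such a $t$ exists since $h$ is bounded, and $t\ge L_\ell\ge2^\ell$ by \eqref{eq:h}. Multiplying the matrix by $32$ gives the lemma.\qed

\section{Proof of Lemma~\ref{lem:oprog}}\label{app:oprog}
Take three copies $(i,1),(i,2),(i,3)$ of each core letter $i$, and let $J=100\ell^2$. Within each copy use the core matrix. A letter of copy $k+1$ earns $J$ against each letter of copy $k$, with indices modulo $3$. Add $o$ and $\omega$, with
\[
A_{(i,k),o}=z^0(i)+2J+\gamma_k,\quad\gamma=(1,-J,0),\qquad A_{\omega o}=\tfrac1{100},\quad A_{\omega,(i,k)}=\tfrac2{100},
\]
and complete $A$ by skew-symmetry. Consider the word $o,(j_1,1),(j_1,2),(j_1,3),(j_2,1),\dots$. The score of $o$ is never positive, with or without the optimistic term. Directly after $o$, the optimistic vector is $2A\e_o$, which is led by $(j_1,1)$.

At later times, the score of a letter is its core score within its own copy, plus $2J$, plus an offset that depends only on the copy. When copy $1$, $2$ or $3$ is due next, the offsets are respectively
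\[
(1,-J,0),\qquad(1,0,-J),\qquad(1-J,0,0).
\]
Let the next letter be $(j_{t+1},k)$. Its score is an integer that is at least $2J+h(t)$, and it leads its own copy. All scores in the three copies are at most $2J+h(t)+2$. The optimistic term adds $J$ to every letter of copy $k$, and at most $28\ell^2$ to letters of the other copies. So, among the letters other than $\omega$, the next letter leads the optimistic vector, with an integer score of at least $3J+h(t)$.

If $n\ge1$ letters have followed $o$, then $n\le3t+2$, and the optimistic score of $\omega$ is $(2n+3)/100$. This is at distance at least $1/100$ from every integer. Stop when it first exceeds the optimistic score of the next letter, and append $\omega$. This happens eventually, but by \eqref{eq:h} it does not happen while $t<L_\ell$. At the stopping time the plain score of $\omega$ exceeds $3J+h(t)-1$, so $\omega$ leads the plain vector too. Finally, multiply the matrix by $100$.\qed

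\section{Proof of Theorem~\ref{thm:oftpl}}\label{app:oftpl}
Build the game of Section~\ref{sec:ftpl} from Lemma~\ref{lem:oprog}. The players now maximize the optimistic scores $\hat U_t,\hat V_t$, in which round $t$ is counted twice. Call a time $k$-clean if the earlier definition holds for both the plain and the optimistic scores. The proof of Lemma~\ref{lem:iso} applies to both kinds of score.

Start from a $k$-clean time, and set $\alpha=\lfloor\bar\sigma\rfloor$ and $\beta=\lfloor\bar\xi\rfloor$. Both are at least $1$, because $\sigma,\xi>1$. Equations \eqref{eq:diff} hold for the optimistic scores if the latest round of the stage is counted twice. The first round is $(a,a)$, and play continues as follows.
\begin{itemize}
\item After $j\ge1$ rounds of $(a,a)$ we have $n'_a=j+1$. The first player moves to $b$ at $j=\alpha$, and the other three differences are negative.
\item After $j\ge1$ rounds of $(b,a)$ we have $n_a=\alpha$ and $n_b=j+1$. The second player moves to $b$ at $j=\beta$. The differences on the right of \eqref{eq:diff} stay negative, since $n'_b=0$ and $\beta+1-\alpha<\bar\xi$.
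\item After $j\ge1$ rounds of $(b,b)$ we have $n'_a=\alpha+\beta>\bar\sigma$, $n'_b=j+1$ and $n_b=\beta+j+1$. The differences on the left are positive. Both differences on the right first become positive at $j=\alpha$.
\end{itemize}
So both players enter at $o$ in the same round. At that moment the plain scores satisfy \eqref{eq:res}, now with $\alpha-\bar\sigma,\beta-\bar\xi\in(-1,0)$, and $b$ is ahead of $a$ for both players. In particular $\omega_k$ trails $b$ by less than $2\epsilon_k$. Each program round raises the score of $\omega_k$ by at least $2\epsilon_k$ and lowers the scores of $a$ and $b$. From the first such round on, $a$ and $b$ therefore trail $\omega_k$ in both kinds of score.

The terms in \eqref{eq:res} again vary by less than $2\epsilon_k$ over $G_k$. By Lemma~\ref{lem:oprog}, both players follow the program, and at its end $\omega_k$ is the unique maximizer of all four scores. That time is $(k+1)$-clean. The last paragraph of the proof of Theorem~\ref{thm:ftpl} now applies unchanged.\qed

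\section{Proof of Theorem~\ref{thm:epochs}}\label{app:epochs}
\paragraph{Upper bound.} Condition on the history before an epoch. Let $F$ be the first player's cumulative loss, and let $x(\sigma)$ minimize $F(x)-\sigma x$. This is a nondecreasing function of $\sigma$. We use the one-dimensional monotonicity argument of \citet{agh}. If $G$ is $B$-Lipschitz, then every minimizer $x'$ of $F(x)+G(x)-\sigma x$ lies in $[x(\sigma-2B),x(\sigma+2B)]$. Indeed, for $x''=x(\sigma+2B)$, adding the two optimality conditions gives $2B(x'-x'')\le B|x'-x''|$, and the other side is symmetric. The density of $\sigma$ is at most $\eta$, so this interval has expected length at most $8\eta B$. Define $y(\xi)$ in the same way.

Let $\sigma',\xi'$ be new independent $\mathrm{Exp}(\eta)$ variables, and set
\[
H_t=\max_x\Big[\sigma'x-\sum_{s\le t}M(x,y_s)\Big]+\max_y\Big[\xi'y+\sum_{s\le t}M(x_s,y)\Big].
\]
Let $x^+,y^+$ be the maximizers at the end of the epoch. Over the epoch, $H$ grows by at most $\sum_t[M(x_t,y^+)-M(x^+,y_t)]$. The points $x_t,y^+,x^+,y_t$ are within expected distance $8\eta B$ of $x(\sigma),y(\xi'),x(\sigma'),y(\xi)$ respectively. Since $\E M(x(\sigma),y(\xi'))=\E M(x(\sigma'),y(\xi))$, the expected growth is at most $32\eta B^2$.

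Finally, $T\,\Gap_T\le H_T-H_0+2(\sigma'+\xi')$. Hence $\E[\Gap_T]\le32\eta B+4/(\eta T)=36/\sqrt R$.

\paragraph{Lower bound.} We need one more property of the play in Section~\ref{sec:ftpl}. In round $t$, the maximum score of either player falls by at most $|P(u_t,v_t)|$. In stage $k$ this equals $4\epsilon_k$ for $\alpha+\beta\le(\sigma+\xi)/\kappa_k+2$ rounds, and is zero in the remaining rounds. Since $\sum_kw_k=1/5$,
\begin{equation}\label{eq:floor}
\max U_t,\ \max V_t\ \ge-(\sigma+\xi+1)\qquad\text{for all }t.
\end{equation}
Let $\gamma=1/(\eta R)\in[1/R,T/2]$, $\chi(u)=\min(2u,1)$ and $\psi(u)=\max(2u-1,0)$. Replace $P$ by
\[
P'(u,v)=\frac\gamma{4T}\big(\chi(u)-\chi(v)\big)+\frac{\chi(u)\chi(v)}{32R}\,P\big(\psi(u),\psi(v)\big),
\]
which is $1$-Lipschitz in each argument. Consider the event that all draws in the first $R-1$ epochs exceed $\gamma$, while the last draws $\sigma,\xi$ are irrational and below $\gamma/32$. Its probability is at least $e^{-2}(1-e^{-1/(32R)})^2\ge c/R^2$.

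On this event both players choose $u=v=0$ during the first $R-1$ epochs, because the accumulated payoff of $u$ is at most $\gamma u/2$. We claim that in the last epoch they stay in $[1/2,1]$. As long as they do, $\psi$ maps their moves to the play of Section~\ref{sec:ftpl} with perturbations $16R\sigma$ and $16R\xi$. By \eqref{eq:floor}, the first player's best score in $[1/2,1]$ then exceeds the score of $0$ by at least
\[
\frac{\gamma(T-B)}{4T}-\frac\sigma2-\frac{16R\sigma+16R\xi+1}{32R}\ \ge\ \frac\gamma8-\frac\gamma{64}-\frac\gamma{16}>0.
\]
The same holds for the second player. Scores are linear on $[0,1/2]$, so the claim follows by induction.

The quantity $P'(1,v_t)-P'(u_t,1)$ is nonnegative in the first $R-1$ epochs. By \eqref{eq:final}, it is at least $c/(R\log^4T)$ in the last. So $\Gap_T\ge c/(R^2\log^4T)$ on the event. As the gap is always nonnegative, the bound on its expectation follows.\qed

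\end{document}
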